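# SOLVING THE ORDER BALANCE EQUATIONS AND THE MINIMUM ARBORESCENCE PROBLEM FASTER THAN SORTING ON SPARSE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic orders of a simulated annealing type Markov chain are governed by a balance equation across each cut of its graph. The usual way to solve these equations builds a hierarchy of cycles, as in the Chu–Liu–Edmonds algorithm for minimum arborescences. With $n$ states, $m$ arcs and real weights, the fastest implementation dates from 1986 and takes time $O(m+n\log n)$. No algorithm that outputs the hierarchy can do better, because the hierarchy sorts.

We show that the hierarchy can be avoided. A deterministic algorithm, which only adds, subtracts and compares weights, solves the modified balance equations and finds a minimum arborescence in time $m(\log n)^{1/2}(\log\log n)^{1/4+o(1)}$. On sparse graphs this is $o(n\log n)$. In the same time we find the stochastically stable states and decide whether the balance equations determine the orders of recurrence.

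**Keywords:** Simulated Annealing, Markov Chains, Minimum Arborescence, Shortest Paths.

## 1 INTRODUCTION

Let a Markov chain on a set $X$ of $n\ge2$ states move from $i$ to $j\ne i$ with probability

$$p_{ij}(t)=c_{ij}\,\epsilon(t)^{V_{ij}},$$

where $\epsilon(t)\to0$. The $m$ pairs with $c_{ij}>0$ are the *arcs*, and we assume that they form a strongly connected graph. Connors and Kumar [1] showed that the orders of recurrence of such a chain balance across every cut. They obtain all solutions of these order balance equations by way of the *modified balance equations*

$$\max_{i\in A,\,j\notin A}(\lambda_i-V_{ij})=\max_{i\in A,\,j\notin A}(\lambda_j-V_{ji})\quad(\emptyset\ne A\subsetneq X),\qquad \max_i\lambda_i=\rho. \tag{1}$$

Here $\rho$ is the order of the cooling schedule, and the maxima across a cut run over arcs. The solution of (1) is unique [1, Theorem 3].

We ask how much work is needed to find it. The question contains two classical ones.

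(i) An *$i$-tree*, or arborescence, is a spanning tree with all arcs directed toward $i$. Let $W_i$ be the least weight of an $i$-tree. Then $\lambda_i+W_i$ is constant, so (1) compares the minimum arborescences for all roots at once.

(ii) The directed single-source shortest path problem is a special case of (1).

We allow additions, subtractions and comparisons of real weights at unit cost, together with the usual operations on $O(\log n)$-bit integers. Logarithms are binary and are taken to be at least 1. Put

$$\sigma(n):=(\log n)^{1/2}\,(\log\log n\cdot\log\log\log n)^{1/4}.$$

**Theorem 1** *For a strongly connected graph with arbitrary real weights, the solution of (1) and all the numbers $W_i$ can be computed deterministically in time $O(m\,\sigma(n))$. A minimum $i$-tree for any given $i$ can then be written down in time $O(n)$.*

For a single root that every state can reach, strong connectivity is no restriction, since one may add arcs out of the root. The bound is $o(m+n\log n)$ when $m=o(n\log n/\sigma(n))$, and in particular for neighborhoods of bounded size.

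Section 2 shows how to contract a whole shortest path ball without ordering it. Section 3 reduces (1) to shortest path searches of total size $O(m)$, with overhead $O(m\log\log n)$. Section 4 carries out the searches, and Section 5 returns to the Markov chain.

**Background**

The numbers $W_i$ and the hierarchy of cycles come from Freidlin and Wentzell [2]. In game theory the $W_i$ are Young's stochastic potentials [3]. The algorithm of [1] for (1) takes time $O(n^3)$. Related algorithms for perturbed chains are given by Betz and Le Roux [4] and by Gan and Cameron [5].

The contraction process of [1] is that of Chu and Liu [6] and Edmonds [7]. Tarjan [8] implemented it in time $O(m\log n)$. Gabow, Galil, Spencer and Tarjan [9] achieved $O(m+n\log n)$ and observed that the process can be made to sort. We know of no better bound for minimum arborescences with real weights. For integer weights on a word RAM, which is a different model, faster algorithms are known [10].

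For directed shortest paths, the sorting bound was broken by Duan, Mao, Mao, Shu and Yin [11]. Duan, Mao, Shu and Yin [12] then reached $O(n\sqrt{\log n\log\log n})$ for $m=O(n)$. Section 4 uses the recursion of [11] and the grouping by local searches of [12]. We prove in full a version whose time is proportional to the size of its output. This version can serve as its own subroutine, which gives a small further gain.

Contracting shortest path balls in $O(\log n)$ rounds is due to Lovász [13] and to Fischer and Oshman [14], in parallel and distributed computing. Run sequentially, those rounds cost a full shortest path computation each, which is slower than [9]. Our main step is to make all the rounds together cost about as much as one. For this we use Eppstein's device of viewing a heap as a graph [15], and a heap estimate that Cheriton and Tarjan [16] used for undirected spanning trees.

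## 2 BALANCED FLOWS AND THE MERGING OF COALITIONS

Call $f_e:=\lambda_i-V_{ij}$ the *flow* on the arc $e=(i,j)$. An assignment of flows, possibly equal to $-\infty$, is *balanced* if the largest flows into and out of every set agree.

**Lemma 1** *Flows are balanced if and only if every arc $e$ lies on a directed cycle whose flows are all at least $f_e$.*

**Proof:** Such a cycle through a largest arc across a cut crosses back with at least the same flow, which gives balance. Conversely, let $A$ be the set reached from the head of $e$ along arcs of flow at least $f_e$. If $A$ missed the tail of $e$, then $e$ would enter $A$ with a larger flow than any arc leaving $A$. ■

Two examples motivate the algorithm.

**Example 1** Take a star with $V_{0i}=a_i$ and $V_{i0}=0$, where the $a_i$ are distinct and positive. Cycle contraction attaches the leaves to the center in increasing order of $a_i$. There are $(n-1)!$ possible hierarchies, so finding the hierarchy takes $\Omega(n\log n)$ comparisons. Yet the solution is simply $\lambda_0=\rho$, $\lambda_i=\rho-a_i$. ■

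**Example 2** Take a graph with nonnegative weights in which every state $j$ is at a finite distance $\delta(j)$ from $s$. Replace the arcs into $s$ by arcs of weight 0 from all other states. Then $\lambda_j=\rho-\delta(j)$ solves (1). Indeed, close an arc $(i,j)$ into a walk by returning to $s$ and following a shortest path to $i$. No arc of this walk has smaller flow than $(i,j)$. ■

We shall apply Example 2 locally. The algorithm keeps a partition of $X$ into sets, called *coalitions* as in [1]. Each coalition $A$ has a set $H(A)$ of arcs with tails in $A$, which includes all arcs leaving $A$. Each $e\in H(A)$ has a *key* $w_e\ge0$. Initially the coalitions are singletons and $w_{ij}=V_{ij}-\min_kV_{ik}$.

**Definition 1** *Let $\mathcal F$ be a family of coalitions with union $C$ and a distinguished member $A_0$. Let numbers $0=\delta(A_0)\le\delta(A)\le r$, $A\in\mathcal F$, be given such that:*

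*(a) $\delta(A')\le\delta(A)+w_e$ for every arc $e$ from a member $A$ to another member $A'$;*

*(b) some arcs with equality in (a) form a tree on $\mathcal F$ directed away from $A_0$;*

*(c) some arcs of key 0 form a tree on $\mathcal F$ directed toward $A_0$;*

*(d) for every member $A$, each $e\in H(A)$ with $\delta(A)+w_e<r$ has its head in $C$.*

*A* merge *replaces $\mathcal F$ by $C$. It deletes some arcs internal to $C$, including all those in (d). Each remaining $e\in H(A)$ enters $H(C)$ with key $w_e+\delta(A)-r$.*

Suppose that a sequence of merges ends with the single coalition $X$. Choose a number $\Lambda_X$, and go backward through the merges, setting

$$\Lambda_A:=\Lambda_C+r-\delta(A),\qquad\text{and finally}\qquad \lambda_i:=\Lambda_{\{i\}}+\min_kV_{ik}. \tag{2}$$

We choose $\Lambda_X$ so that $\max_i\lambda_i=\rho$. By the rule for updating keys, at every stage

$$f_e=\Lambda_A-w_e\qquad\text{for } e\in H(A). \tag{3}$$

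**Lemma 2** *The vector (2) solves (1), and $\lambda_i+W_i$ is constant. If there were $O(n)$ merges, a minimum $i$-tree can be recovered from their records in time $O(n)$.*

**Proof:** For each coalition $C$ and each $i\in C$ we construct an $i$-tree $\tau(C,i)$ spanning $C$, with two properties.

1. All its flows are at least $\Lambda_C$.
2. The ends of any arc $e$ internal to $C$ are joined in it, ignoring directions, by arcs of flow at least $f_e$.

Singletons are trivial. Let $C$ arise from a merge, let $A^*$ be the member containing $i$, and let $P$ be the path from $A_0$ to $A^*$ in the tree (b). Each member on $P$ other than $A^*$ chooses its outgoing arc on $P$. Each member off $P$ chooses its outgoing arc in the tree (c). Inside each member $A$ put $\tau(A,j)$, where $j$ is the tail of the chosen arc, or $j=i$ if $A=A^*$. The result is an $i$-tree.

By (a), (2) and (3), an arc of (c) from $A$ to $A'$ has flow $\Lambda_A\le\Lambda_{A'}$. An arc of (b) from $A$ to $A'$ has flow $\Lambda_{A'}\le\Lambda_A$. Since $\Lambda_A\ge\Lambda_C$ for every member, Property 1 follows.

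From any member $A$, follow (c) until $P$ is met, and then go backward along $P$. On this route $\Lambda$ never decreases. Hence every state of $A$ is joined to every state of $A_0$ by tree arcs of flow at least $\Lambda_A$. An arc between different members $A,A'$ has flow at most $\min(\Lambda_A,\Lambda_{A'})$, by (a) and (3). This proves Property 2 for such arcs, and induction covers the arcs inside a member.

Now take $C=X$ and let $i$ be the tail of an arc $e$. The path in $\tau(X,i)$ from the head of $e$ to $i$ is directed, and its flows are at least $f_e$. Lemma 1 gives (1).

Property 2 also says that each $\tau(X,i)$ is a spanning tree of maximum total flow, say $F$, in the underlying undirected multigraph. Any $i$-tree $\tau$ has weight $\sum_{j\ne i}\lambda_j-\sum_{e\in\tau}f_e$. So $\tau(X,i)$ is a minimum $i$-tree, and $W_i+\lambda_i=\sum_j\lambda_j-F$.

To construct $\tau(X,i)$ we need the members $A^*$. Whenever a new root $j$ is assigned to a coalition $A$, climb the records from $\{j\}$ to $A$. This identifies $A^*$ for every coalition passed. The climbs are disjoint, so the total time is $O(n)$. ■

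## 3 AN ALGORITHM TO SOLVE THE BALANCE EQUATIONS BY TRUNCATED SEARCHES

The merges will be found by searching an auxiliary graph. To keep it apart from the graph of the chain, we speak of its *nodes* and *edges*. It is finite, its nodes are numbered and have out-degree at most 3, and its edges have nonnegative lengths.

A *label at $v$* is a triple $(\ell,h,v)$, which records the length and the number of edges of a path ending at $v$. Labels are ordered lexicographically. If $x=(\ell,h,u)$ and $e$ is an edge of length $\ell_e$ from $u$ to $v$, put $x+e:=(\ell+\ell_e,h+1,v)$. Thus $x+e>x$.

**Definition 2** *A* truncated search *is specified by a start label $x_0$ at a node $s$, a set of target nodes, an integer limit, and a cap $\kappa(v)$ for each node. Each cap is a label or $\infty$, and $x_0<\kappa(s)$. Paths from $s$ are labeled by extending $x_0$. A path is* admissible *if the label of each initial segment is below the cap of its last node.*

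*Let $d(v)$ be the least label of an admissible path to $v$, and let $s=v_1,v_2,\dots$ be the nodes having such a path, in increasing order of $d$. Let $p$ be the first index at which $v_p$ is a target, or $p$ equals the limit, or the sequence ends. The task is to list $v_1,\dots,v_p$* in any order*, with their labels $d(v)$ and the last edges of paths attaining them.*

If such a last edge $e$ comes from $u$, then $d(v)=d(u)+e$. So these edges form a tree on the listed nodes.

A method has *cost $g$ up to $N$* if it performs every search with limit at most $N$ in time $O(gp)$. Looking up the edges, cap or target status of a node counts as one step. The method may use $O(g)$ arrays indexed by nodes, which it finds blank and leaves blank. For example, Dijkstra's algorithm has cost $\log N$ up to $N$.

We use the following known facts.

**Lemma 3**

1. *([16]; [17, Chapter 3].) Leftist heaps are heap-ordered binary trees whose subtrees are again leftist heaps. Any $p$ of them, of total size $N$, can be melded in time $O(p\log(2+N/p))$. If real keys are stored as differences from the parent's key, a constant can be added to a whole heap in time $O(1)$.*
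2. *([18].) The $p$ least entries of a heap-ordered binary tree can be found, unsorted, in time $O(p)$.*
3. *([17, Chapter 2].) A partition of $n$ elements can be maintained under unions and $Q$ membership queries in time $O(Q+n\log\log n)$.*

By part 1, a heap can be built in linear time. Also, a set of $p$ entries closed under taking parents can be deleted in time $O(p\log(2+N/p))$.

Each $H(A)$ is stored as a leftist heap. The coalitions are grouped into *basins*, and the following holds at the start of every round.

> (∗) Each coalition has a *successor arc* of key 0 leading to another coalition. Within each basin these arcs form a tree directed toward one coalition, whose successor arc leaves the basin.

**Algorithm to solve (1)**

**Step 0:** Make each state a coalition and a basin, with a least-weight outgoing arc as its successor arc. Then repeat rounds consisting of Steps 1 and 2 until $X$ is one coalition.

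**Step 1:** Each basin points to one other basin. Unite the basins in each connected component of this graph. In each new basin the successor arcs contain exactly one cycle. Merge it, with $\delta=0$ and $r=0$, into a coalition $A_0$. The other successor arcs of the basin now form a tree directed toward $A_0$.

**Step 2:** For each basin, consider the graph whose nodes are its coalitions and the arcs in their heaps. Its edges lead

- from a coalition to the root $e$ of its heap, with length $w_e$;
- from $e$ to each child $e'$ in the heap, with length $w_{e'}-w_e$;
- from $e$ to the coalition containing its head, with length 0, if that coalition is in the basin.

The targets are the arcs whose heads lie outside the basin. This graph is not built, but is read from the heaps as needed. Search it from $(0,0,A_0)$, with infinite caps and limit $n+m$. Write $\delta$ for distance from $A_0$ in this graph, and let $r$ be the largest listed distance.

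Let $\mathcal F$ consist of the listed coalitions, the coalitions containing heads of listed non-target arcs, and all coalitions on the successor paths from these to $A_0$. Merge $\mathcal F$, deleting the listed non-target arcs. The listed target, if there is one, becomes the successor arc of the new coalition.

**Last Step:** Compute $\lambda$ from (2). ■

**Theorem 2** *If truncated search has cost $g\ge1$ up to $n+m$, the algorithm solves (1) with $O(n)$ merges in time $O(m(g+\log\log n))$.*

**Proof:** The merges of Step 1 clearly satisfy Definition 1. Consider Step 2. The node $e\in H(A)$ is at distance $\delta(A)+w_e$, which gives (a).

Unlisted nodes are at distance at least $r$. An unlisted member of $\mathcal F$ was brought in by a listed arc or by the successor arc of an earlier member. By induction its distance is at most $r$, hence exactly $r$, and that arc gives equality in (a). Together with the tree returned by the search, these arcs give (b). The successor arcs give (c). An arc at distance less than $r$ is listed and is not a target, which gives (d). All deleted arcs are internal to the new coalition.

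If there are several basins, strong connectivity makes a target reachable. The listed target is at distance $r$, so its new key is 0. Since $\mathcal F$ is closed under successors, (∗) is restored. If there is only one basin, every coalition is listed and the algorithm ends.

Step 1 at least halves the number of basins. So there are $O(\log n)$ rounds, and $O(n)$ basins and merges over all rounds. A merge of $j$ coalitions lowers their number by $j-1$. Hence the families $\mathcal F$ have total size $O(n)$.

In Step 1 we first find the cycles in the graph of basins. A successor arc joining two basins on such a cycle lies on the required cycle of coalitions, which can therefore be traced in a number of steps proportional to its length. In Step 2, forming $\mathcal F$ takes a number of steps proportional to $|\mathcal F|$ plus the number of listed nodes.

Apart from one target per search, each listed node is a member of $\mathcal F$ or an arc that is then deleted. So *all the searches together list $O(m)$ nodes*, and they take $O(mg)$ steps. Finding the coalitions and basins of heads adds $O(mg+n\log\log n)$, by Lemma 3.

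It remains to pay for the heaps. For the merge numbered $a$, let $p_a$ count its members and deleted arcs, and let $N_a$ be the total size of its heaps. The deleted arcs are closed under taking parents. So the merge shifts and melds $O(p_a)$ heaps, in time $O(p_a\log(2+N_a/p_a))$. We have $P:=\sum_ap_a=O(m)$. Each arc takes part in at most two merges per round, so $\sum_aN_a=O(m\log n)$. By concavity,

$$\sum_ap_a\log\Big(2+\frac{N_a}{p_a}\Big)\le P\log\Big(2+\frac{\sum_aN_a}{P}\Big)=O(m\log\log n),$$

since the middle expression increases with $P$. ■

## 4 TRUNCATED SEARCH WITHOUT SORTING

**Theorem 3** *Let $N\ge2^9$ and $1\le g\le\log N$. A method of cost $g$ up to $\lceil\log N\rceil$ yields a method of cost $\sqrt{g\log N}$ up to $N$.*

The proof occupies this section. Put

$$q:=\lceil\sqrt{g\log N}\,\rceil,\qquad k:=\lceil q/g\rceil,\qquad L:=\lceil(\log N)/q\rceil,\qquad M_l:=3q^32^{ql}.$$

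Then $q\ge3$, $L\le k\le q\le\lceil\log N\rceil$, $gk\le2q$ and $M_L\ge6N$.

We keep an array $\hat d$, with $\hat d(s)=x_0$ and all other entries initially $\infty$. Entries only decrease, and finite entries are labels of admissible paths. Every label is stored with its last edge. The entry $\hat d(v)$ is *final* if it equals $d(v)$.

The *offers* of a node $u$ with $\hat d(u)<\infty$ are the labels $\hat d(u)+e$, for edges $e$ out of $u$. A label $x$ at $v$ is *live* if $x<\min(\hat d(v),\kappa(v))$, and *dead* otherwise. A collection $S$ of labels *covers* $x$ if $x$ is dead or $S$ contains a label $y\le x$ at the same node. Covering is transitive, and it persists as $\hat d$ decreases. We say that $S$ *guards* $B$ if it covers all current offers below $B$. In that case

$$\hat d(v)=d(v)\qquad\text{whenever } d(v)<\min(S\cup\{B\}). \tag{4}$$

Indeed, for a counterexample with least $d(v)$, the preceding node has a final entry. Then $d(v)$ is a live offer below $B$ which $S$ does not cover.

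The following procedure receives a level $l$, a bound $B$, a budget $M$, and a collection $S$ of labels below $B$ that guards $B$. It returns a collection $R$ of labels below $B$ and the set $T$ of nodes whose entries changed during the call. Membership in $T$ is kept in one array per level.

**Procedure Advance$(l,S,B,M)$**

If $l=0$, repeat the following, using a binary heap, until $S$ is empty or $|T|=M$. Remove the least label of $S$. If it is live, write it into $\hat d$, and *issue* into $S$ those offers of its node that lie below $B$. At the end, return what remains of $S$ as $R$.

If $l\ge1$, perform three steps.

**Step 1 (probes):** Keep only one least label of $S$ at each node. Start with no marked nodes and an empty forest. Take the labels $x\in S$ in turn, discarding those that are dead. For a live $x$, use the given method to search from $x$, with caps $\min(B,\hat d,\kappa)$, limit $k$, and the marked nodes as targets.

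- If it lists a target or $k$ nodes, retain $x$, mark the listed nodes, and add the returned tree to the forest. Leave $\hat d$ unchanged.
- Otherwise, write the listed labels into $\hat d$ and discard $x$.

A probe lists at most one node that was already marked. So, ignoring directions, we do obtain a forest, and each of its trees has at least $k$ nodes.

**Step 2 (bundles):** Walk around each tree, crossing each edge twice. Order its retained labels by the first visits to their nodes, and cut this list into *bundles* of $k$ labels, the last possibly shorter. Put all bundles in a leftist heap, each keyed by its least label. Erase the marks.

**Step 3 (recursion):** While the heap is nonempty and $|T|<M$, do the following.

- Remove the $2^{q(l-1)}$ least entries, or all entries if there are fewer. Let $B'$ be the least key left in the heap, or $B$ if none is left.
- From the removed entries take out all labels $\le B'$. Discard those that are dead or equal to $B'$. The others form $S'$.
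- Call Advance$(l-1,S',B',M_{l-1})$, obtaining $R'$ and $T'$. Add $T'$ to $T$.
- Put back the nonempty remainders of the removed bundles. Insert the labels of $R'$ as *single* entries. Also *issue*, as single entries, the offers of nodes of $T'$ that lie in $[B',B)$.

Return as $R$ all labels left in the heap. ■

**Lemma 4** *Each recursive call receives a collection guarding its bound. On return from any call, $R$ covers $S$ and all offers below $B$ of nodes in $T$. In particular $R$ guards $B$.*

**Proof:** We use induction on the level. We show that the labels held by the call have the stated covering property throughout. They then guard $B$, since the offers of nodes outside $T$ have not changed. At level 0 the property is immediate.

A probe that writes has listed every node it can reach. Afterward its start label, and all offers below $B$ of the listed nodes, are dead. So the property holds after Step 2.

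In Step 3, $S'$ contains all live labels of the heap below $B'$, so it guards $B'$. A discarded label is dead or has a copy left in the heap. By induction, $R'$ covers $S'$ and the offers of $T'$ below $B'$. The other offers of $T'$ below $B$ are issued. So the property is preserved. ■

An *attempt with budget $K\le6N$* starts from the initial array and calls Advance$(l,S,\infty,K)$. Here $S$ consists of the offers of $s$, and $l\le L$ is least with $M_l\ge K$. If $l=0$, the attempt is Dijkstra's algorithm and takes time $O(qK)$. In Lemmas 5 and 6 we assume $l\ge1$. Then every call satisfies

$$k|S|\le M/(3q). \tag{5}$$

For the top call this holds because $|S|\le3$ and $K>M_0$. For any other call, of level $j$, it holds because $|S|\le k2^{qj}$.

We attach the name of a call $Y$ as a subscript to its data. Call $Y$ *complete* if $R_Y$ is empty. Put $b_Y:=\min(R_Y\cup\{B_Y\})$ and

$$U_Y:=\{v:\ \hat d(v)\text{ becomes final during }Y,\text{ and } d(v)\le b_Y\}.$$

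These sets have four properties.

- The sets $U_Y$ of one level are disjoint, since an entry becomes final only once.
- If $Y$ calls $Z$, then $U_Z\subseteq U_Y$. Indeed, after $Z$ returns, $Y$ holds only labels $\ge b_Z$, and later labels extend these. So $b_Y\ge b_Z$.
- At level 0, $U_Y=T_Y$, by (4).
- If $Y$ is complete, then (4) and Lemma 4 give

$$v\in U_Y\ \text{ whenever $v$ has a live admissible label below $B_Y$ at some time during $Y$.} \tag{6}$$

In particular $U_Y=T_Y$ for complete calls.

**Lemma 5** *Let $Y$ be a call of level $l$ and budget $M$.*

1. *$|T_Y|\le3M$ and $|T_Y\setminus U_Y|\le(l/q)|U_Y|$.*
2. *If $Y$ is incomplete, then $|U_Y|\ge M/3$, and so $k|S_Y|\le|U_Y|/q$.*
3. *At most $6|U_Y|$ labels are issued during $Y$, counting its descendants.*

**Proof:** The stopping rule and (5) give $|T_Y|\le M+2M_{l-1}$ for $l\ge1$, by induction. This is at most $2M_l$ when $M=M_l$, and at most $3K$ for the top call.

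The rest of parts 1 and 2 is clear for complete calls and at level 0. For any other call, the probes write at most $k|S_Y|$ labels. By induction over the children,

$$|T_Y\setminus U_Y|\le k|S_Y|+\frac{l-1}{q}\,|U_Y|.$$

With (5) and $l\le q$, this gives $M\le|T_Y|\le2|U_Y|+M/(3q)$. Part 2 follows, and substituting it in the display gives part 1.

The same induction shows that calls terminate. An iteration with $T'\neq\emptyset$ makes some entry final. An iteration with $T'=\emptyset$ has a complete child and reduces the number of labels held.

For part 3, let $x$ be a label written directly by a call $Z$, that is, at level 0 or by a probe of $Z$. An extension $x+e$ can be issued only by $Z$ itself, if its level is 0, or by an ancestor when the child containing $Z$ returns. These calls use disjoint ranges of labels, so $x+e$ is issued at most once. It is issued only if $x$ is still the current entry when $Z$ ends.

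If $Z$ is complete or has level 0, such an $x$ is the final label of a node of $U_Y$. Any other $Z$ writes at most $|U_Z|/q$ labels directly. These sum to at most $|U_Y|$ over the at most $q$ positive levels. So at most $2|U_Y|$ labels are extended, each along at most three edges. ■

**Lemma 6** *An attempt with budget $K$ takes time $O(qK)$.*

**Proof:** By Lemma 5, $O(K)$ labels are issued in all, and

$$\sum_Y|U_Y|=O(LK),\qquad \sum_{Y\text{ incomplete}}|S_Y|=O(K). \tag{7}$$

We may therefore spend $O(q)$ whenever an issued or initial label disappears.

*Level 0.* A heap operation costs $O(q)$. The labels handled by a complete call disappear in it, and an incomplete call $Y$ handles $O(|U_Y|)$ labels. This level thus costs $O(qK)$.

*Steps 1 and 2.* A probe that writes costs $O(gk)=O(q)$, and its start label disappears. Discarded labels pay for themselves. The remaining work is $O(g)$ per marked node, since the retained labels sit at distinct marked nodes. A call $Y$ marks at most $|U_Y|$ nodes, by (6) if it is complete and by Lemma 5 if it is not. The total is $O(qK+gLK)=O(qK)$.

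*Step 3.* The output of a child $Z$ has size $O(|U_Z|)$, by Lemma 5. Reading the outputs and building heaps of the new single entries therefore costs $O(LK)$ in all.

A call of level $l$ holds $O(M_l)$ labels, and $M_l/2^{q(l-1)}=2^{O(q)}$. By Lemma 3, removal costs $O(q)$ per entry removed. This also pays for scanning and putting back bundles. It pays for melding the new entries with the old heap as well, since that is needed only after a full batch has been removed. So it suffices to show that there are $O(K)$ removals of entries.

The least label of a removed entry is either discarded or passed to a child. Discards, and passes to incomplete children, account for $O(K)$ removals, by (7).

The label of a single entry either has never been passed to a call, or was returned by the last call to which it was passed. That call was then incomplete. So there are $O(K)$ removals of single entries, again by (7). The bundles of an incomplete call $Y$ are removed at most $|S_Y|$ times in all, which also sums to $O(K)$.

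There remain the removals in which a bundle of a complete call $Y$ passes its least label to a complete child $Z$. By (6), the node of that label lies in $U_Z$, and the whole forest of $Y$ lies in $U_Y$.

Say that a call $Y$ *splits* an edge if both ends lie in $U_Y$ but no child $Z$ has both ends in $U_Z$. The sets $U$ are nested and are disjoint within levels, so an edge is split by at most one call. Only $O(K)$ edges are split at all, since their tails lie in the set $U$ of the top call.

A bundle occupies a stretch of the walk around its tree. If the stretch makes $j$ crossings of edges split by $Y$, it meets at most $j+1$ of the sets $U_Z$. The bundle then has at most $j+1$ removals of the present kind. The stretches do not overlap, so the numbers $j$ sum to $O(K)$ over all calls. Finally, $Y$ has at most $2|U_Y|/k$ bundles, because each tree has at least $k$ nodes. By (7), these sum to $O(LK/k)=O(K)$. ■

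**Proof of Theorem 3:** Make attempts with $K=1,2,4,\dots$, using $T$ to restore the arrays after each. Let $Y$ be the top call of an attempt. By (4), the nodes with $\hat d(v)<b_Y$ form an initial segment of $v_1,v_2,\dots$, and their entries are final.

If $Y$ is complete, this segment is the whole sequence. Otherwise $|U_Y|\ge K/3$, and the segment contains $s\notin U_Y$ and all but at most one node of $U_Y$. Stop when $Y$ is complete, or the segment contains a target or reaches the limit. This happens at the latest when $K\ge3p$, so always $K<6p$. The attempts take time $O(qp)$ in all, and linear-time selection trims the segment to $v_1,\dots,v_p$. ■

**Proof of Theorem 1:** Start with Dijkstra's algorithm, which also handles bounded $N$. Theorem 3 with $g=\log\log N$ gives cost $\sqrt{\log N\log\log N}$ up to $N$. Use this method for the probes and apply Theorem 3 again, with $g=\sqrt{\log\log N\cdot\log\log\log N}$. The result has cost $\sigma(N)$ up to $N$.

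Since $n+m\le n^2$, Theorem 2 gives $\lambda$ in time $O(m\sigma(n))$. Lemma 2 gives the trees. The weight of one tree, together with $\lambda$, gives every $W_i$. ■

By Example 2, Theorem 1 includes single-source distances for nonnegative real weights. So any improvement of its bound for (1) would carry over to shortest paths.

## 5 STABLE STATES AND UNIQUENESS OF THE RECURRENCE ORDERS

Now let $V_{ij}\ge0$ and $\rho\ge0$. Write $\pi^\epsilon$ for the stationary distribution when $\epsilon$ is held fixed. A state is *stochastically stable* if its probability does not tend to zero with $\epsilon$.

**Corollary 1** *As $\epsilon\to0$, $\pi^\epsilon_i=\Theta(\epsilon^{\rho-\lambda_i})$. Hence all stationary exponents, and the stochastically stable states, can be found in time $O(m\sigma(n))$.*

**Proof:** By the tree formula [2, Chapter 6], $\pi_i^\epsilon$ is proportional to the sum over $i$-trees of the products of their transition probabilities. So it has order $\epsilon^{W_i-\min_jW_j}$. Apply Lemma 2. ■

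Let $a\ominus b$ equal $a-b$ if $a\ge b$, and $-\infty$ otherwise. The *order balance equations* ask for $\beta_i\in\{-\infty\}\cup[0,\rho]$, with maximum $\rho$, such that the flows $\beta_i\ominus V_{ij}$ are balanced. They may have many solutions, and the procedure of [1] that generates them takes exponential time. Uniqueness can be decided without it.

By Lemma 1, the connected components of the graph of arcs with $f_e\ge\theta$ are strongly connected. Call them *$\theta$-components*. Fix a state $i^*$ with $\lambda_{i^*}=\rho$, and let $D$ be its 0-component.

**Theorem 4** *The vector equal to $\lambda$ on $D$ and to $-\infty$ elsewhere solves the order balance equations. It is the only solution if and only if every state can reach $D$ along arcs of weight zero. Thus a solution can be found, and uniqueness decided, in time $O(m\sigma(n))$.*

**Proof:** We have $\lambda\ge0$ on $D$, since either $D=\{i^*\}$ or every state of $D$ has an outgoing flow $\ge0$. The first assertion now follows from Lemma 1.

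Suppose some states cannot reach $D$ along zero-weight arcs. Among them is a closed, strongly connected class of the zero-weight graph, possibly a single state. Changing $\beta$ to 0 on this class gives a second solution, by Lemma 1.

Conversely, suppose every state can reach $D$ in this way, and let $\beta$ be a solution. Let $C$ be a component of the graph of arcs with nonnegative $\beta$-flow, containing a state with finite $\beta$. Then $C$ is strongly connected by such arcs, and $\beta$ is finite on $C$. No zero-weight arc leaves $C$, so $C$ meets $D$.

We compare $\beta$ with $\lambda$ across a cut, as in [1]. Let $\theta:=\min_C(\lambda-\beta)$, and let $A\subseteq C$ be the set where the minimum is attained. If $A\ne C$, the largest $\beta$-flow out of $A$ is some $\gamma\ge0$, and an arc from $C\setminus A$ enters $A$ with $\beta$-flow $\gamma$. That arc has $f>\gamma+\theta$, while the largest $f$ out of $A$ is $\gamma+\theta$. This contradicts (1).

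So $\beta=\lambda-\theta$ on $C$. Arcs leaving $C$ have $f<\theta$, and by (1) so do arcs entering it. Hence $C$ is a $\theta$-component.

Choose $C$ to contain a state with $\beta=\rho$. Then $\theta\le0$, and since $C$ meets $D$, it contains $D$. Now $\rho\ge\beta_{i^*}=\rho-\theta$ forces $\theta=0$ and $C=D$. No other component carries finite values, since it would meet $D$. Given $\lambda$, the criterion is checked by two graph traversals. ■

**Remark 1** Suppose the schedule satisfies the assumptions of [1], and $\rho$ is the largest $c$ with $\sum_t\epsilon(t)^c=\infty$. By [1, Lemma 1 and Theorem 2], the orders of recurrence solve the order balance equations, where symbols $a^-$ are also allowed. Replacing each $a^-$ by $a-\eta$ gives a real solution for every small $\eta>0$. So when the criterion of Theorem 4 holds, no such symbol occurs, and the computed vector is the vector of recurrence orders.

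## 6 Conclusions

On a sparse graph, the solution of the modified balance equations is strictly cheaper to compute than the hierarchy of cycles from which it is usually read. The same is true of a minimum arborescence. The complexity of (1) lies between two forms of the shortest path problem: it is at least that of single-source distances, and at most that of truncated search plus $O(m\log\log n)$.

Two questions remain. We do not know whether an arbitrary shortest path algorithm can replace truncated search in Theorem 2. We also do not improve on [9] once $m$ reaches the order of $n\log n/\sigma(n)$.
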